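\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\good}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The limits of few shot learning]{Relative intrinsic dimension determines\\the limits of few shot learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sutton, Zhou, Gorban and Tyukin proposed that the relative intrinsic dimension of two classes, defined through the separability of pairs of points, is necessary and sufficient for learning.
Their evidence was a pair of bounds for one linear classifier.
We prove a form of this principle which is exact and applies to every rotation invariant algorithm working with noisy data.
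The least error attainable from a number of examples independent of the ambient dimension is half the largest fraction of the two classes on which the relative intrinsic dimensions balance the intrinsic dimensions at all thresholds.
For normalised data we assume only a tail bound on inner products, and the class boundary is arbitrary.
The optimal error is attained by a perceptron built on one-shot Fisher discriminants.
Under Gaussian tails, this perceptron comes within $\epsilon$ of the best $k$-shot learner using $\epsilon^{-O(k)}$ examples, and no single algorithm can do so with $e^{o(k)}$ examples.

\noindent\textbf{Keywords}: intrinsic dimensionality, few shot learning, Fisher discriminants, rotation invariant algorithms.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic separation theorems show that one high dimensional example $y$ is usually enough to build a hyperplane cutting that example off from the rest of the data~\cite{GT,GGT}.
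The hyperplane is given by the Fisher discriminant $x\mapsto(x-y,y-c)$, where $c$ is a fixed centre.
Sutton, Zhou, Gorban and Tyukin~\cite{SZGT} used the failure probability of this discriminant to define the intrinsic dimension of a class, and its dimension relative to another class.
They argued that these quantities are necessary and sufficient for learning.
Their Theorem~5 places the accuracy of one classifier, trained on $k$ examples, between $p^k$ and $1-(1-p)^k$, where $p$ is a pairwise probability.
These bounds do not determine the accuracy, and they leave open whether another algorithm could succeed where pairs of points reveal nothing.

Two examples show what a full answer has to explain.
If the classes are uniform on unit balls in $\Real^d$ with centres at distance $\epsilon$, the best classifier is almost perfect once $\epsilon\gg d^{-1/2}$.
Yet boundedly many examples are useless when $\epsilon\ll d^{-1/4}$.
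If instead the classes are uniform on the unit spheres of two orthogonal subspaces of dimension $d/2$, their means agree and the pooled data have no leading principal component.
Yet boundedly many examples give any desired accuracy.
Both facts (see Remark~\ref{rem:examples}) are instances of the principle proved here:

{\it A difference between two classes can be learned from few examples exactly to the extent that it shows in the separability of pairs of points.}

To state this precisely, let $X$ and $Y$ be distributions on $\Real^d$, describing equally likely classes with labels $-1$ and $+1$, and put $\nu=\frac12(X+Y)$.
Fix a centre $c$ and a \emph{resolution} $\tau>0$, and write
\[
S(x,y)=(x-y,y-c)+\tau g,
\]
where $g$ is a standard Gaussian variable, drawn independently for each evaluation.

\begin{definition}[Dimension gap]
The relative intrinsic dimension $n_\theta(Y,X)$ at threshold $\theta\in\Real$ is given by
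\[
p_\theta(Y,X)=P(x\sim X,\ y\sim Y: S(x,y)\geq\theta)=2^{-n_\theta(Y,X)-1},
\]
and $n_\theta(Y,Y)$ is the intrinsic dimension of $Y$.
The \emph{dimension gap} is
\[
\Delta(X,Y)=\sup_{\theta}\big|p_\theta(X,X)+p_\theta(Y,Y)-p_\theta(X,Y)-p_\theta(Y,X)\big|.
\]
\end{definition}

For $\tau=0$ the probabilities $p_\theta$ are those of~\cite{SZGT}, where the dimension is defined at $\theta=0$.
That threshold alone cannot suffice: for atomless classes on a sphere about $c$, all four dimensions are then infinite, whether or not $X=Y$.
The need for $\tau>0$ is shown in Remark~\ref{rem:needed}.

\begin{definition}[Dimensional overlap]
For $\delta>0$, the \emph{overlap} $\omega(\delta)$ is the supremum of those $\beta\in[0,1]$ for which there are probability distributions $X',Y'$ with
\begin{equation}\label{eq:parts}
\beta X'\leq X,\qquad \beta Y'\leq Y,\qquad \beta^2\Delta(X',Y')\leq\delta.
\end{equation}
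\end{definition}

If the last condition is replaced by $X'=Y'$, the supremum is twice the Bayes error.
The overlap asks only that the two parts have almost no dimension gap.

\begin{definition}[Few shot error]
A \emph{$k$-shot learner} is any measurable, possibly randomised, rule which predicts the label of a test point $z$ from $k$ independent labelled examples $y_1,\dots,y_k\sim\nu$ and the values $S(z,y_1),\dots,S(z,y_k)$.
The rule may depend on $X$ and $Y$.
We write $\err_k$ for the infimum of its error probability.
\end{definition}

The classifier of~\cite{SZGT} averages the $k$ discriminants, whereas a $k$-shot learner may process them in any way.
In Section~\ref{sec:invariant} we show that on noisy normalised data in high dimensions, every rotation invariant algorithm can be simulated by such a learner.
This covers nearest neighbours, radial and dot product kernel machines, and fully connected networks of any depth trained by gradient descent from a Gaussian initialisation.

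Our main results are as follows.
For any sequence of problems satisfying a moment condition,
\begin{equation}\label{eq:exact}
\lim_{k\to\infty}\limsup_{d\to\infty}\err_k=\frac12\lim_{\delta\to0}\limsup_{d\to\infty}\omega(\delta)
\end{equation}
(Corollary~\ref{cor:exact} and Theorem~\ref{thm:invariant}).
For normalised data whose inner products have Gaussian tails, Corollary~\ref{cor:bounds} gives the finite sample form
\begin{equation}\label{eq:sandwich}
\tfrac12\omega(\delta)-4\delta^{1/(Kk)}\leq\err_k\leq\tfrac12\omega(\delta)+\frac{400}{\delta^3\sqrt k},
\end{equation}
with $K$ independent of the dimension.
The upper bound is attained by one explicit ensemble of Fisher discriminants, which therefore competes with every learner.
Its sample size is exponential in that of its competitor, and Theorem~\ref{thm:sharp} shows that no algorithm avoids this.

That pairs can distinguish distributions is classical.
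Maa, Pearl and Bartoszy\'nski~\cite{MPB} showed that equal laws of within-class and between-class distances force $X=Y$, and kernel two-sample tests~\cite{Gretton} rest on a related fact.
The quantitative version of Betken, Marjanovic and Proksch~\cite{BMP} assumes regular densities and has rates which depend on the dimension.
Bleakley and Ramdas~\cite{BR} study beating chance with one example from each class.
In high dimensions, particular distance based tests can lose their power~\cite{ZS}.
Our lower bound says that when the gap vanishes, every learner fails too.
For bounded data at fixed resolution, a qualitative statement of this kind is suggested by the Dovbysh--Sudakov representation of Gram arrays~\cite{Panchenko}.
That representation does not see the scale $d^{-1/2}$ on which high dimensional inner products fluctuate, and at which both examples above are decided.

Lower bounds for rotation invariant algorithms were proved for particular tasks by Ng~\cite{Ng} and by Li, Zhang and Arora~\cite{LZA}.
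Closest in spirit is the work of Abbe and Boix-Adser\`a~\cite{AB}, who characterise weak learning by noisy gradient descent for inputs uniform on the sphere or the cube.
We count examples rather than steps, assume no symmetry of the data, and identify the optimal error.
Our upper bound adapts the minimax proof of the hard-core lemma~\cite{Impagliazzo,Holenstein}, and uses examples as random features as in~\cite{BBS,RR}.
The main new ingredient is Theorem~\ref{thm:inverse}.

\section{Few shot learning is limited by pairwise separability}

We use two alternative assumptions, in which $x,y\sim\nu$ are independent.

\begin{itemize}
\item[(G)] The norm $\|y-c\|$ is almost surely constant, and for some $\Lambda\geq1$,
\[
\E\exp\Big(\frac{(x-c,y-c)^2}{\Lambda^2\tau^2}\Big)\leq2.
\]
\item[(M)] The objects $X,Y,c,\tau$ depend on $d$, and there are numbers $\Lambda$ and $r_d$ such that for every integer $m\geq1$,
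\[
\limsup_{d\to\infty}\E\Big|\frac{(x-c,y-c)}{\tau}\Big|^m\leq\Lambda^m m!,\qquad
\limsup_{d\to\infty}\E\Big|\frac{\|y-c\|^2-r_d}{\tau}\Big|^m<\infty.
\]
\end{itemize}

\begin{remark}[Scope of the assumptions]
Both concern only $\nu$, so they do not restrict how the data are divided into classes.
For fixed $\tau$, all data on the unit sphere about $c$ satisfy (G), and all data in the unit ball satisfy (M).
For $\tau\asymp d^{-1/2}$ and $c=0$, take any mixture of distributions whose means have norm $O(d^{1/4})$ and whose covariance eigenvalues are uniformly bounded above and below, and project it onto the unit sphere.
Then (G) holds if the components are Gaussian, and (M) holds if they are log-concave.
This follows from the tails of one dimensional marginals, since before projection the norm is at least a constant times $\sqrt d$ except with probability $e^{-\Omega(d)}$ in the first case, and $e^{-\Omega(\sqrt d)}$ in the second~\cite{Paouris}.
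\end{remark}

For the analysis in this section and the next, we translate and dilate the data so that $c=0$ and $\tau=1$.
A \emph{contrast} is a signed measure $\sigma$ with $\sigma(\Real^d)=0$ and $|\sigma|\leq\nu$.
Its effect on pairs is measured by
\[
D_\sigma(\theta)=\iint P(S(x,y)\geq\theta)\,d\sigma(x)\,d\sigma(y),\qquad \Delta(\sigma)=\sup_\theta|D_\sigma(\theta)|,
\]
where the probability is over the noise.
Given $\mathbf y=(y_1,\dots,y_k)$, let $\mu_{\mathbf y}$ be the image of $\sigma$ under $z\mapsto((z,y_j))_{j=1}^k$.
Let $\gamma$ be the standard Gaussian measure on $\Real^k$, with density $\phi$.
The effect of $\sigma$ on $k$ discriminants is measured by
\[
V_k(\sigma)=\E_{\mathbf y\sim\nu^k}\|\mu_{\mathbf y}*\phi\|_1\leq 1.
\]

\begin{lemma}\label{lem:error}
If \eqref{eq:parts} holds, then $\sigma=\frac\beta2(Y'-X')$ is a contrast,
$\Delta(\sigma)=\frac14\beta^2\Delta(X',Y')\leq\delta$, and $\err_k\geq\frac12(\beta-V_k(\sigma))$.
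\end{lemma}

\begin{proof}
The first two claims follow from the definitions.
Let $F(z)\in[-1,1]$ be the expected label assigned to $z$ by a learner.
Its error is
\[
\frac14\int(1+F)\,dX+\frac14\int(1-F)\,dY\geq\frac\beta2-\frac12\int F\,d\sigma.
\]
Given the examples, the learner observes $((z,y_j)+g_j)_{j}$ up to a known shift.
Hence $\int F\,d\sigma\leq V_k(\sigma)$.
\end{proof}

\begin{theorem}[Pairs control samples]\label{thm:inverse}
\leavevmode
\begin{enumerate}
\item[(a)] Under (G) there is a constant $K$, depending only on $\Lambda$, such that every contrast satisfies $V_k(\sigma)\leq7\Delta(\sigma)^{1/(Kk)}$ for all $k\geq1$.
\item[(b)] Under (M), if contrasts $\sigma_d$ satisfy $\Delta(\sigma_d)\to0$, then $V_k(\sigma_d)\to0$ for every $k$.
\end{enumerate}
\end{theorem}

Write $\hat\sigma(\xi)=\int e^{i(\xi,z)}d\sigma(z)$.
Then $\hat\mu_{\mathbf y}(t)=\hat\sigma(\xi)$ with $\xi=\sum_jt_jy_j$, so we must bound $\hat\sigma$ at random combinations of examples.
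The difficulty is that the norms of $\xi$ and $z$ may be arbitrarily large.
The next lemma removes them from the problem, leaving only inner products of independent vectors.

\begin{lemma}\label{lem:tensor}
Suppose that $\nu$ has bounded support.
Let $\xi$ be a random vector which is bounded on an event $A$, and let $(\xi',A')$ be an independent copy.
Then, for every contrast $\sigma$ and $b>0$,
\begin{equation}\label{eq:fock}
\E\big[|\hat\sigma(\xi)|^2\ind_A\big]\leq\Big(\E\big[e^{2(\xi,\xi')/b}\ind_A\ind_{A'}\big]\Big)^{1/2}\iint e^{b(x,y)}d\sigma(x)\,d\sigma(y).
\end{equation}
If (G) holds and $b\geq1$, the double integral is at most $e^{Cb^2}\Delta(\sigma)^{1/2}$.
\end{lemma}

Here and in the rest of this section, $C$ denotes a constant depending only on $\Lambda$, which may change from line to line.

\begin{proof}
For $v\in\mathbb C^d$, let $e(v)=\bigoplus_{m\geq0}v^{\otimes m}/\sqrt{m!}$, so that $\langle e(v),e(w)\rangle=\exp(\sum_jv_j\bar w_j)$.
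Put $a=e(i\xi/\sqrt b)$ and $h=\int e(\sqrt b\,z)\,d\sigma(z)$.
Then $h$ is real, $\hat\sigma(\xi)=\langle a,h\rangle$, and $\|h\|^2$ is the double integral.
By the Cauchy--Schwarz inequality,
\[
\E\big[|\langle a,h\rangle|^2\ind_A\big]=\big\langle\E[a\otimes\bar a\,\ind_A],h\otimes h\big\rangle\leq\big\|\E[a\otimes\bar a\,\ind_A]\big\|\,\|h\|^2.
\]
The square of the first norm is $\E[|\langle a,a'\rangle|^2\ind_A\ind_{A'}]$, and $\langle a,a'\rangle=e^{(\xi,\xi')/b}$.
This proves~\eqref{eq:fock}.

Under (G), the function $D(\theta)=\iint P((x,y)+g\geq\theta)\,d\sigma\,d\sigma$ is a translate of $D_\sigma$.
Thus $|D|\leq\Delta(\sigma)\leq1$, and also $|D(\theta)|\leq3e^{-\theta^2/(8\Lambda^2)}$ for $\theta\geq0$.
Using the geometric mean of these bounds for $\theta\geq0$,
\begin{align*}
e^{b^2/2}\iint e^{b(x,y)}d\sigma\,d\sigma&=\int_{\Real}be^{b\theta}D(\theta)\,d\theta\\
&\leq\Delta(\sigma)+\sqrt{3\Delta(\sigma)}\int_0^\infty be^{b\theta-\theta^2/(16\Lambda^2)}d\theta,
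\end{align*}
which gives the second claim.
\end{proof}

The expectation on the right of~\eqref{eq:fock} can be infinite unless rare frequencies are discarded.
They have to be discarded in $L^1$, before we pay an exponential factor for passing to $L^2$.
We do so by truncating the Fourier transform of $\sqrt\phi$, a device related to the mollifiers of~\cite{DKN}.

\begin{lemma}\label{lem:smooth}
Let $\mu$ be a signed measure on $\Real^k$ with $|\mu|(\Real^k)\leq1$, let $\good\subset\Real^k$ be symmetric and convex, and let $B$ be a ball of volume $|B|$.
Then
\[
\int_B|\mu*\phi|\leq2\gamma(\Real^k\setminus\good)^{1/2}+\Big(\frac{|B|}{(2\pi)^{k/2}}\int_\good|\hat\mu|^2d\gamma\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi=\sqrt\phi$.
Then $\hat\psi>0$, and $\hat\psi^2$ is proportional to the density of $N(0,I/4)$.
Define $\psi_0$ by $\hat\psi_0=\hat\psi\ind_{\good/2}$, and put $\phi_0=\psi_0^2$.
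Plancherel's theorem gives $\|\psi-\psi_0\|_2^2=\gamma(\Real^k\setminus\good)$ and $\|\psi_0\|_2\leq1$, so
\[
\|\mu*(\phi-\phi_0)\|_1\leq\|\psi-\psi_0\|_2\|\psi+\psi_0\|_2\leq2\gamma(\Real^k\setminus\good)^{1/2}.
\]
Since $\hat\phi_0=(2\pi)^{-k}\hat\psi_0*\hat\psi_0$ and $\good$ is convex, $0\leq\hat\phi_0(t)\leq e^{-\|t\|^2/2}\ind_\good(t)$.
Hence $\|\mu*\phi_0\|_2^2\leq(2\pi)^{-k/2}\int_\good|\hat\mu|^2d\gamma$.
The Cauchy--Schwarz inequality on $B$ completes the proof.
\end{proof}

It remains to choose the frequencies which are kept.

\begin{lemma}\label{lem:good}
Assume (G) and let $L\geq1$.
Let $t\sim\gamma$ and $\mathbf y\sim\nu^k$ be independent, and put $\xi=\sum_jt_jy_j$.
There are uniformly bounded symmetric convex sets $\good(\mathbf y)$ and a number $b\in[1,\sqrt{kL}]$ such that the event $A=\{t\in\good(\mathbf y)\}$ satisfies
\[
P(A)\geq1-4e^{-L},\qquad \E\big[e^{2(\xi,\xi')/b}\ind_A\ind_{A'}\big]\leq e^{CkL}.
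\]
\end{lemma}

\begin{proof}
We have $(\xi,\xi')=t^TUt'$, where $U_{ij}=(y_i,y_j')$.
Each of the $k$ cyclic diagonals of $U$ has independent entries.
Averaging over these diagonals with Jensen's inequality, as in~\cite{Hoeffding}, shows that the Frobenius norm satisfies
\begin{equation}\label{eq:frobenius}
\E\exp\Big(\frac{\|U\|_F^2}{\Lambda^2k}\Big)\leq2^k.
\end{equation}
We also use that a $1$-Lipschitz function of $t$ exceeds its mean by $\sqrt{2L}$ with probability at most $e^{-L}$.

Suppose first that $L\geq k$.
Take $\good=\{\|t\|\leq3\sqrt L\}$ and $b=\sqrt{kL}$.
Then $P(A)\geq1-e^{-L}$, and on $A\cap A'$,
\[
\frac{2(\xi,\xi')}{b}\leq18\sqrt{L/k}\,\|U\|_F\leq81\Lambda^2L+\frac{\|U\|_F^2}{\Lambda^2k}.
\]
The claim follows from~\eqref{eq:frobenius}.

Now suppose that $L<k$, and put $\xi_0=\xi\ind\{\|t\|\leq3\sqrt k\}$.
We first show that
\begin{equation}\label{eq:xixi}
\E\exp\Big(\frac{|(\xi_0,\xi_0')|}{9\Lambda k}\Big)\leq3.
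\end{equation}
For fixed $U$ with $\|U\|_F\leq2\Lambda k$, and $\lambda=\pm(9\Lambda k)^{-1}$,
\[
\E_{t,t'}e^{\lambda t^TUt'}=\det(I-\lambda^2U^TU)^{-1/2}\leq(1-\lambda^2\|U\|_F^2)^{-1/2}<1.1,
\]
so such $U$ contribute at most $2.2$.
If $\|U\|_F>2\Lambda k$, the exponent in~\eqref{eq:xixi} is at most $\|U\|_F/\Lambda\leq\|U\|_F^2/(\Lambda^2k)-2k$.
By~\eqref{eq:frobenius}, such $U$ contribute at most $2^ke^{-2k}<0.3$.

Next let $z,z'\sim\nu$ be independent of each other and of everything else.
For even $m$, the bounds~\eqref{eq:xixi} and (G) give
\begin{align*}
\E(\xi_0,z)^m=\langle\E\xi_0^{\otimes m},\E z^{\otimes m}\rangle
&\leq\big(\E(\xi_0,\xi_0')^m\,\E(z,z')^m\big)^{1/2}\\
&\leq\sqrt6\,\big(3\Lambda\sqrt k\,m^{3/4}\big)^m.
\end{align*}
Expanding the exponential, we find $K_0=K_0(\Lambda)$ such that the even convex function
\[
H(v)=\int\exp\Big(\Big|\frac{(v,z)}{K_0\sqrt k}\Big|^{4/3}\Big)d\nu(z)
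\]
satisfies $\E H(\xi_0)\leq2$.
Take $b=\sqrt k$ and
\[
\good(\mathbf y)=\Big\{t:\ \|t\|\leq3\sqrt k,\quad \sum_jt_j^4\leq81kL,\quad H\Big(\sum_jt_jy_j\Big)\leq e^L\Big\}.
\]
Each of the first two conditions fails with probability at most $e^{-L}$, since $\sqrt k+\sqrt{2L}\leq3\sqrt k$ and $(3k)^{1/4}+\sqrt{2L}\leq3(kL)^{1/4}$.
By Markov's inequality, the first holds and the third fails with probability at most $2e^{-L}$.

Finally, Young's inequality gives
\[
\frac{2(\xi,\xi')}{\sqrt k}\leq\sum_j(2K_0t_j')^4+\sum_j\Big|\frac{(\xi,y_j')}{K_0\sqrt k}\Big|^{4/3}.
\]
On $A'$ the first sum is at most $CkL$.
Given $\xi$, the exponential of the second sum has mean $H(\xi)^k$, which is at most $e^{kL}$ on $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $s=((z,y_j)+g_j)_{j=1}^k$, where $z\sim\nu$ is independent of $\mathbf y$.
Since $|\sigma|\leq\nu$, the region outside a ball $B$ contributes at most $P(s\notin B)$ to $V_k(\sigma)$.

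(a) Fix $L\geq1$, and let $B$ be centred at the origin with radius $4\Lambda\sqrt{kL}$.
Jensen's inequality and (G) give
\[
\E e^{\|s\|^2/(16\Lambda^2k)}\leq\E e^{s_1^2/(16\Lambda^2)}\leq2,
\]
so $P(s\notin B)\leq2e^{-L}$.
Also $(2\pi)^{-k/2}|B|\leq(16e\Lambda^2L)^{k/2}\leq e^{CkL}$.
Apply Lemma~\ref{lem:smooth} to $\mu_{\mathbf y}$ with the set from Lemma~\ref{lem:good}, average over $\mathbf y$, and use Lemma~\ref{lem:tensor}.
This yields
\[
V_k(\sigma)\leq2e^{-L}+4e^{-L/2}+e^{CkL}\big(\E[|\hat\sigma(\xi)|^2\ind_A]\big)^{1/2}
\leq6e^{-L/2}+e^{C_1kL}\Delta(\sigma)^{1/4},
\]
with $C_1=C_1(\Lambda)$.
If $\Delta(\sigma)=0$, let $L\to\infty$.
Otherwise define $L$ by $\Delta(\sigma)=e^{-4(C_1+1)kL}$.
Then $V_k(\sigma)\leq7e^{-L/2}$, by the last display if $L\geq1$ and trivially if $L<1$.
This is the claim with $K=8(C_1+1)$.

(b) We drop the index $d$, and put $a(y)=\|y\|^2-r_d$ and $M_m=\int z^{\otimes m}d\sigma(z)$.
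The first step is to show that $\|M_m\|\to0$ for every $m$.

Let $T=S(x,y)+r_d=(x,y)-a(y)+g$ and $D(\theta)=D_\sigma(\theta-r_d)$.
Each absolute moment of $T$ under $\nu\otimes\nu$ is bounded for large $d$, and $\sigma$ has total mass zero.
Hence $|D(\theta)|\leq\min\{\Delta(\sigma),O(|\theta|^{-m-1})\}$ uniformly for large $d$, and
\[
\iint\E_gT^m\,d\sigma\,d\sigma=\int_\Real m\theta^{m-1}D(\theta)\,d\theta\to0.
\]
The polynomials $v\mapsto\E(v+g)^m$ span all polynomials, so the quantity
\begin{align*}
&\iint\big((x,y)-a(y)\big)^md\sigma\,d\sigma\\
&\qquad=\|M_m\|^2+\sum_{j<m}\binom mj\Big\langle M_j,\int(-a(y))^{m-j}y^{\otimes j}d\sigma(y)\Big\rangle
\end{align*}
also tends to zero.
The last tensor has squared norm at most $\E|(a(x)a(y))^{m-j}(x,y)^j|$, which is bounded by (M).
Since $M_0=0$, induction gives $\|M_m\|\to0$.

Now fix $t\neq0$, and put $\xi=\sum_jt_jy_j$, $f(\lambda)=\hat\sigma(\lambda\xi)$ and $Q=\Lambda\sum_j|t_j|$.
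As in Lemma~\ref{lem:tensor},
\[
\E|f^{(m)}(0)|^2=\langle M_m\otimes M_m,\E\xi^{\otimes2m}\rangle\leq\|M_m\|^2\big(\E(\xi,\xi')^{2m}\big)^{1/2}\to0.
\]
Moreover, by Minkowski's inequality,
\[
\limsup_d\E\sup_\lambda|f^{(m)}(\lambda)|\leq\limsup_d\E|(\xi,z)|^m\leq Q^mm!.
\]
Suppose that $\E|f^{(m)}(\lambda)|\to0$ for all $m$ at some real $\lambda$.
Taylor's theorem with $J$ terms gives
\[
\limsup_d\E|f^{(m)}(\lambda+h)|\leq|h|^JQ^{m+J}\frac{(m+J)!}{J!},
\]
and the right side tends to zero as $J\to\infty$ if $|h|<1/Q$.
Finitely many such steps show that $\E|\hat\mu_{\mathbf y}(t)|=\E|f(1)|\to0$.
By bounded convergence, $\E\int|\hat\mu_{\mathbf y}|^2d\gamma\to0$.
Lemma~\ref{lem:smooth} with $\good=\Real^k$ now gives $\limsup_dV_k(\sigma)\leq\limsup_dP(s\notin B)$ for every ball $B$.
By (M), this bound tends to zero as $B$ grows.
\end{proof}

\begin{remark}[A moment criterion]\label{rem:moments}
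Clearly $\Delta(\sigma)\leq V_1(\sigma)$.
The proof therefore shows that, under (M) and in the original units, $\Delta(\sigma_d)\to0$ if and only if
\[
\tau^{-m}\iint(x-c,y-c)^m\,d\sigma_d\,d\sigma_d\to0\quad\text{for every }m.
\]
In particular, the right side of~\eqref{eq:exact} does not change when $\tau$ is multiplied by a constant.
\end{remark}

\section{Learning with Fisher discriminants}

We now construct a learner which matches the lower bound.
It knows nothing about $X$ and $Y$, and has no parameters to tune.
Given $k\geq4$ examples, put $m=\lfloor k/4\rfloor$.
The \emph{Fisher ensemble} is defined as follows.

\begin{enumerate}
\item Set aside $m$ examples $y_1,\dots,y_m$.
Evaluate $S$ on $m$ further disjoint pairs of examples to obtain thresholds $\theta_1,\dots,\theta_m$.
Represent a point $z$ by
\[
\Psi(z)=\Big(1,\ \big(m^{-1/2}\ind\{S(z,y_j)\geq\theta_j\}\big)_{j=1}^m\Big)\in\Real^{m+1}.
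\]
\item Starting from $v_1=0$, pass once through $m$ further examples $z_i$ with labels $\ell_i$.
Evaluate $\Psi_i=\Psi(z_i)$ and set
\[
v_{i+1}=v_i+m^{-1/2}\ell_i\Psi_i\ind\{\ell_i(v_i,\Psi_i)<1\}.
\]
\item Let $\bar v=\frac1m\sum_{i=1}^mv_i$.
Label $z$ by the sign of $(\bar v,\Psi(z))-u$, where $u$ is uniform on $[-1,1]$.
\end{enumerate}
For $k<4$ the ensemble guesses at random.

To analyse it, let $\pi$ be the law of $S(x,y)$ for independent $x,y\sim\nu$.
Regard $\chi_z(y,\theta)=P(S(z,y)\geq\theta)$ as an element of $L^2(\nu\otimes\pi)$.

\begin{lemma}\label{lem:quantile}
Every contrast satisfies $\Delta(\sigma)^3\leq\frac32\|\int\chi_z\,d\sigma(z)\|^2$.
\end{lemma}

\begin{proof}
Since $|\sigma|\leq\nu$, we have $\|D_\sigma\|_{L^2(\pi)}\leq\|\int\chi_z\,d\sigma\|$, and $|D_\sigma(\theta)-D_\sigma(\theta')|\leq\pi([\theta,\theta'])$ for $\theta<\theta'$.
The measure $\pi$ has a positive density.
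As a function of the $\pi$-quantile, $D_\sigma$ is thus $1$-Lipschitz on $[0,1]$ and vanishes at both ends.
Hence $|D_\sigma|$ lies above a triangle of height $\Delta(\sigma)$ with slopes $\pm1$, and $\int D_\sigma^2\,d\pi\geq\frac23\Delta(\sigma)^3$.
\end{proof}

\begin{theorem}[Fisher discriminants attain the overlap]\label{thm:ensemble}
For all distributions $X,Y$ and all $\delta\in(0,1]$, the Fisher ensemble with $k$ examples has error at most $\frac12\omega(\delta)+400\delta^{-3}k^{-1/2}$.
\end{theorem}

\begin{proof}
We may assume that $k\geq4$.
Let $(z,\ell)$ be a labelled test point, let $\Phi(z)=(1,\chi_z)\in\Real\oplus L^2(\nu\otimes\pi)$, and put $R=21\delta^{-3/2}$.
We claim that
\begin{equation}\label{eq:hinge}
\min_{\|v\|\leq R}\E\big(1-\ell\langle v,\Phi(z)\rangle\big)_+\leq\omega(\delta).
\end{equation}
The expectation is the maximum of $\E[w(1-\ell\langle v,\Phi(z)\rangle)]$ over functions $w(z,\ell)\in[0,1]$.
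Both $v$ and $w$ range over weakly compact convex sets, and the expression is affine and continuous in each.
By the minimax theorem, the left side of~\eqref{eq:hinge} equals
\[
\max_w(\E w-Rr),\qquad\text{where } r=\|\E[w\ell\Phi(z)]\|.
\]

Fix $w$ for which $\E w-Rr>0$.
Let $\beta_X$ and $\beta_Y$ be the masses of $w(\cdot,-1)X$ and $w(\cdot,1)Y$, and let $\beta$ be the smaller one.
The constant coordinate of $\Phi$ gives $\frac12|\beta_X-\beta_Y|\leq r$, so
\[
0<\E w-Rr\leq\beta-(R-1)r.
\]
Thus $\beta>0$ and $r<\delta^{3/2}/20$, and it is enough to show that $\beta\leq\omega(\delta)$.

Let $X'$ and $Y'$ be the two weighted measures, normalised to have mass one.
Then $\beta X'\leq X$ and $\beta Y'\leq Y$.
The contrast $\sigma=\frac\beta2(Y'-X')$ differs from $\frac12(\beta_YY'-\beta_XX')$ by a measure of total variation at most $r$.
Therefore $\|\int\chi_z\,d\sigma\|\leq2r$, and Lemma~\ref{lem:quantile} gives
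\[
\beta^2\Delta(X',Y')=4\Delta(\sigma)\leq(384r^2)^{1/3}\leq\delta.
\]
This proves~\eqref{eq:hinge}.

Let $v=(a_0,a)$ attain the minimum in~\eqref{eq:hinge}, and put $v^*=(a_0,(m^{-1/2}a(y_j,\theta_j))_{j=1}^m)$.
Then $\E\|v^*\|^2\leq R^2$.
Given $z$, the variable $(v^*,\Psi(z))$ has mean $\langle v,\Phi(z)\rangle$ and variance at most $R^2/m$.
Hence
\[
\E\big(1-\ell(v^*,\Psi(z))\big)_+\leq\omega(\delta)+Rm^{-1/2}.
\]
Given the $y_j$ and $\theta_j$, step (2) is stochastic subgradient descent for this hinge loss, with step $\eta=m^{-1/2}$ and subgradients of squared norm at most $2$.
The standard bound~\cite[Chapter~14]{SSBD} says that the expected loss of $\bar v$ exceeds that of $v^*$ by at most $\|v^*\|^2/(2\eta m)+\eta$.
The error probability in step (3) is at most half the expected hinge loss.
It is therefore at most
\[
\tfrac12\omega(\delta)+\tfrac12\big(R+\tfrac12R^2+1\big)m^{-1/2},
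\]
and the result follows since $m\geq k/7$.
\end{proof}

Together, Theorems~\ref{thm:inverse} and~\ref{thm:ensemble} give the characterisation of learning.

\begin{corollary}[Dimension-free bounds]\label{cor:bounds}
Assume (G).
Then~\eqref{eq:sandwich} holds for all $k\geq1$ and $\delta\in(0,1]$, and
\begin{equation}\label{eq:weak}
\tfrac14\Delta(X,Y)\leq\tfrac12-\err_k\leq4\Delta(X,Y)^{1/(Kk)}.
\end{equation}
Moreover, there is $K'=K'(\Lambda)$ such that, for $0<\epsilon\leq\frac12$, the Fisher ensemble with at least $\epsilon^{-K'k}$ examples has error at most $\err_k+\epsilon$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:error} and Theorem~\ref{thm:inverse}(a) give the lower bound in~\eqref{eq:sandwich} and, with $\beta=1$, the upper bound in~\eqref{eq:weak}.
Theorem~\ref{thm:ensemble} gives the upper bound in~\eqref{eq:sandwich}.

Consider the rule which gives $z$ the label of $y_1$ when $S(z,y_1)\geq\theta$, and the other label otherwise.
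Its accuracy is
\[
\tfrac12+\tfrac14\big(p_\theta(X,X)+p_\theta(Y,Y)-p_\theta(X,Y)-p_\theta(Y,X)\big).
\]
This rule and its negation give the lower bound in~\eqref{eq:weak}, without any assumption.

For the last claim, take $\delta=(\epsilon/8)^{Kk}$, so that $\frac12\omega(\delta)\leq\err_k+\epsilon/2$.
By Theorem~\ref{thm:ensemble}, $(800/\epsilon)^2\delta^{-6}$ examples suffice.
\end{proof}

\begin{corollary}[The optimal few shot error]\label{cor:exact}
Assume (M).
Then~\eqref{eq:exact} holds, and the limit is attained by the Fisher ensemble.
Furthermore, $\limsup_d\err_k<\frac12$ for some $k$ if and only if $\liminf_d\Delta(X,Y)>0$, in which case $k=1$ suffices.
\end{corollary}

\begin{proof}
Both outer limits in~\eqref{eq:exact} exist by monotonicity.
Put $\omega_*=\lim_\delta\limsup_d\omega(\delta)$.
Theorem~\ref{thm:ensemble} shows that the limiting error of the ensemble is at most $\omega_*/2$.

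Conversely, there are dimensions $d_j\to\infty$ in which~\eqref{eq:parts} holds with $\delta=1/j$ and $\beta\geq\omega_*-1/j$.
Lemma~\ref{lem:error} and Theorem~\ref{thm:inverse}(b), applied along this subsequence, give $\limsup_d\err_k\geq\omega_*/2$ for every $k$.
If $\liminf_d\Delta(X,Y)=0$, then $\omega_*=1$.
Otherwise the one-shot rule above beats chance by a margin bounded away from zero.
\end{proof}

\begin{remark}[The two examples]\label{rem:examples}
Take $\tau=d^{-1/2}$, and let $\sigma$ be as in Lemma~\ref{lem:error}.
For the two orthogonal spheres with $c=0$, the second moment matrices of $X'$ and $Y'$ have trace one, rank at most $d/2$ and orthogonal ranges.
Hence $\tau^{-2}\iint(x,y)^2d\sigma\,d\sigma\geq\beta^2$, and the limiting error is zero by Remark~\ref{rem:moments}.

For the two balls, let $c$ be the midpoint of the centres.
Then $\|\int(x-c)\,d\sigma\|\geq\beta\epsilon/2-O(d^{-1/2})$, so the limiting error is again zero when $\epsilon\asymp d^{-1/4}$.
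When $\epsilon=o(d^{-1/4})$, moving both centres to $c$ changes $S$ by $o(\tau)$ in probability.
The gap then vanishes, and the limiting error is $\frac12$.
\end{remark}

\section{Learning with rotation invariant algorithms}\label{sec:invariant}

So far the noise has been attached to the discriminants.
We now place it in the data, and let the algorithm see every coordinate of every point.
Suppose that $X$ and $Y$ are supported on the unit sphere, and fix any noise level $\rho>0$.
Each training or test point $x$ is observed as $\tilde x=x+\rho d^{-1/2}g$, with an independent $g\sim N(0,I_d)$.

An algorithm is \emph{rotation invariant} if the law of its prediction is unchanged when one orthogonal map is applied to all of the observed points.
See~\cite{Ng,LZA} for the invariance of gradient descent on fully connected networks.
Let $\err_k^{\mathrm{inv}}$ be the infimum of the error of such algorithms with $k$ labelled examples.
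As before, the algorithm may be tailored to $X$ and $Y$, and its running time is unrestricted.

\begin{theorem}[All invariant algorithms]\label{thm:invariant}
Let $c=0$ and $\tau^2=(2\rho^2+\rho^4)/d$, and assume (M).
Then Corollary~\ref{cor:exact} holds with $\err_k^{\mathrm{inv}}$ in place of $\err_k$.
In particular,
\[
\lim_{k\to\infty}\limsup_{d\to\infty}\err_k^{\mathrm{inv}}=\frac12\lim_{\delta\to0}\limsup_{d\to\infty}\omega(\delta),
\]
and this value does not depend on $\rho$.
\end{theorem}

\begin{proof}
Fix $k$ and put $q=k+1$.
Let $G$ and $\tilde G$ be the Gram matrices of the $q$ clean and observed points.
An invariant algorithm is a randomised function of $\tilde G$ and the training labels.

Condition on the clean points, and rotate them to be the columns of $G^{1/2}$, padded with zeros.
Then
\begin{align*}
\sqrt d\,(\tilde G-G-\rho^2I)={}&\rho\big(G^{1/2}Z+Z^TG^{1/2}\big)+\frac{\rho^2}{\sqrt d}Z^TZ\\
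&+\frac{\rho^2}{\sqrt d}\big(Z_1^TZ_1-dI\big),
\end{align*}
where $Z$ and $Z_1$ are independent standard Gaussian matrices of sizes $q\times q$ and $(d-q)\times q$.
For fixed $q$, the normalised Wishart matrix $d^{-1/2}(Z_1^TZ_1-dI)$ converges in total variation to a symmetric matrix $W$ with independent centred Gaussian entries, of variance $1$ above the diagonal and $2$ on it~\cite{BDER}.
By (M), $G\to I$ in probability, so the first two terms differ from $\rho(Z+Z^T)$ by $o(1)$ in probability.
The law of $W$ is continuous under shifts in total variation.

It follows that, jointly with the clean points and all labels, $\tilde G$ is within $o(1)$ in total variation of
\[
G^*=G+\rho^2I+d^{-1/2}\big(\rho(Z+Z^T)+\rho^2W\big),
\]
with $W$ independent of everything else.
The entries of $G^*$ above the diagonal are $1+S(x_i,x_j)$, with independent noises of variance $\tau^2$.
Its diagonal is independent noise.

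A $k$-shot learner can simulate $G^*$, so $\err_k^{\mathrm{inv}}\geq\err_k-o(1)$.
Conversely, the Fisher ensemble and the one-shot rule use only labels and values of $S$, and evaluate each unordered pair at most once.
Replacing $S(x,y)$ by $(\tilde x,\tilde y)-1$ turns them into invariant algorithms and changes their errors by $o(1)$.
The theorem follows from Corollary~\ref{cor:exact} and Remark~\ref{rem:moments}.
\end{proof}

\section{The exponential cost is unavoidable}

Corollary~\ref{cor:bounds} allows a learnable problem to have a gap exponentially small in $k$, and it charges the Fisher ensemble exponentially many examples.
Neither feature can be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
There is an absolute constant $\kappa>0$ such that, for every sufficiently large $k$, there is a finite family of problems satisfying (G) with $\Lambda=200$ and having the following properties.
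\begin{enumerate}
\item[(a)] Every problem in the family has $\err_k\leq0.01$, achieved by a learner which sees only the values of $S$ on pairs of points.
\item[(b)] Some problem in the family has $\Delta(X,Y)\leq e^{-\kappa k}$.
\item[(c)] Any single algorithm using at most $e^{\kappa k}$ examples, even noiseless ones, has error at least $0.49$ on some problem in the family.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c=0$, $\tau=1$, $q=k+1$, $r=4q$ and $N=2\lceil e^{q/1000}\rceil$.
Let $h_1,\dots,h_N$ be independent with law $N(0,r^{-1/2}I_r)$.
With probability at least $1-Ne^{-r/8}\to1$, they all satisfy $\|h_i\|^2\leq2\sqrt r$.
On this event, let $\nu$ be uniform on the points
\[
x_i=\big(h_i,\ (2\sqrt r-\|h_i\|^2)^{1/2}e_i\big)\in\Real^{r+N}.
\]
These have equal norms, and $(x_i,x_j)=(h_i,h_j)$ for $i\neq j$.
Given $h_j$ with $\|h_j\|^2\leq2\sqrt r$, the variable $(h_i,h_j)$ is Gaussian with variance at most $2$.
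So the expectation, restricted to our event, of $N^{-2}\sum_{i,j}(e^{(x_i,x_j)^2/\Lambda^2}-1)$ is at most
\[
(1-4/\Lambda^2)^{-1/2}-1+N^{-1}e^{4r/\Lambda^2}<0.01
\]
for large $k$.
Thus (G) holds with probability at least $0.9$.

We next show that the noisy inner products identify the points.
Let $\mathbf i=(i_1,\dots,i_q)$ be the indices of the examples and the test point.
They are distinct with probability at least $1-q^2/N$, and we condition on such an $\mathbf i$.
The learner chooses the tuple of distinct indices of maximum likelihood.
Given the $h_i$, a tuple $\mathbf j$ is at least as likely as $\mathbf i$ with probability at most
\begin{equation}\label{eq:pairerror}
\exp\Big(-\frac18\sum_{a<b}\big((h_{i_a},h_{i_b})-(h_{j_a},h_{j_b})\big)^2\Big).
\end{equation}
We bound the mean of~\eqref{eq:pairerror} over the unconditioned vectors $h_i$.

Suppose that $\mathbf j$ differs from $\mathbf i$ in $s\geq1$ positions.
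Draw an arrow $a\to b$ between two of these positions when $j_a=i_b$.
The resulting graph consists of paths and cycles and has no loops, so it has an independent set $\mathcal A$ of size $\lceil s/3\rceil$.
At least $q-2|\mathcal A|\geq q/4$ positions $b\notin\mathcal A$ have $i_b\notin\{j_a:a\in\mathcal A\}$.
Call this set of positions $\mathcal B$, and keep only the terms of~\eqref{eq:pairerror} which join $\mathcal A$ to $\mathcal B$.

In these terms, each vector $h_{j_a}$ with $a\in\mathcal A$ appears only in the products $(h_{j_a},h_{j_b})$, $b\in\mathcal B$.
For $\zeta\sim N(0,\Sigma)$ and any $v$, we have $\E e^{-\|v-\zeta\|^2/8}\leq\det(I+\Sigma/4)^{-1/2}$.
Integrating over these vectors therefore leaves at most
\[
\det\Big(I+\frac{\Gamma}{4r}\Big)^{-|\mathcal A|/2},
\]
where $\Gamma$ is the Gram matrix of the standard Gaussian vectors $w_b=r^{1/4}h_{j_b}$, $b\in\mathcal B$.

Let $\lambda_b$ be the squared distance of $w_b$ from the span of its predecessors.
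Gram--Schmidt orthogonalisation of the vectors $(e_b,w_b/\sqrt{4r})$ shows that the determinant is at least $\prod_b(1+\lambda_b/(4r))$.
The $\lambda_b$ are independent chi-squared variables with at least $r/2$ degrees of freedom, so $P(\lambda_b\leq r/4)\leq e^{-q/8}$.
For large $k$,
\[
\E\Big(1+\frac{\lambda_b}{4r}\Big)^{-|\mathcal A|/2}\leq\Big(\frac{17}{16}\Big)^{-|\mathcal A|/2}+e^{-q/8}\leq e^{-|\mathcal A|/40}.
\]
Hence~\eqref{eq:pairerror} has mean at most $e^{-sq/480}$.
There are at most $(qN)^s$ such tuples $\mathbf j$, and $\sum_{s\geq1}(qNe^{-q/480})^s\to0$.
We may therefore fix points for which (G) holds and the test point is identified with probability at least $0.99$.

The family consists of all labellings in which $x_{2i-1}$ and $x_{2i}$ have opposite labels for each $i$, with $X$ and $Y$ uniform on the two classes.
A learner which knows the labelling proves (a).

Now choose the labelling uniformly at random, and let $\sigma=\frac12(Y-X)$.
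Independence of the pairs gives $\E\|\int\chi_z\,d\sigma\|^2\leq1/N$.
By Lemma~\ref{lem:quantile}, some labelling has $\Delta(X,Y)=4\Delta(\sigma)\leq5N^{-1/3}$.
Finally, $m$ examples miss the pair containing the test point with probability at least $1-2m/N$.
The error averaged over labellings is then at least $\frac12-m/N$.
This proves (b) and (c) with $\kappa=1/4000$.
\end{proof}

\begin{remark}[Tails and noise are both needed]\label{rem:needed}
Take $N$ points of each of six types: $A$, $B$, and $(a,b)\in\{\pm1\}^2$.
Give a point of type $(a,b)$ inner product $a$ with points of type $A$, and $b$ with points of type $B$.
Let all other distinct points be orthogonal, and let every squared norm be $4N$.
This matrix is diagonally dominant, so such points exist.
In each class give mass $\eta/2$ to each of $A$ and $B$, and divide the rest equally between the two types whose product $ab$ is the label.
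Spread the mass uniformly within each type.

Take $c=0$ and $\tau=1$.
Distinct points in the support of $Y-X$ are orthogonal, so $\Delta(X,Y)\leq1/N$.
Nevertheless, a learner recovers $a$ and $b$ by averaging over the examples of types $A$ and $B$.
Its error tends to $\eta/2$ as $k\to\infty$, uniformly in $N$.
So~\eqref{eq:exact} fails if we assume only that $\E|(x,y)|/\tau$ is bounded.
Rescaled to the unit sphere, the same example shows that it fails for bounded data when $\tau=0$.
\end{remark}

\section{Conclusion}

The principle proposed in~\cite{SZGT} holds in an exact form once all thresholds are considered at a finite resolution.
The dimension gap decides whether a few examples can beat chance, and the dimensional overlap gives the best error they can reach.
That error is attained by the one-shot Fisher discriminants of stochastic separation theory, combined in a single perceptron.
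In the worst case, no algorithm competes with all $k$-shot learners at a smaller exponential order of cost.
The gap is also observable: it is a signed combination of four distribution functions on the line, so $m$ independent pairs of each kind estimate it to additive accuracy $O(m^{-1/2})$ in any dimension.

Two questions are left open.
We have proved rates only under (G), and do not know the correct rates for unnormalised data or exponential tails.
Our formula also concerns sample sizes which do not grow with the dimension.
When the number of examples is polynomial in $d$, the bounds above allow a wide range of errors, and it is natural to ask which statistics of larger groups of points then take the place of pairs.

\end{document}
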